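# Feedback Optimization in Chaotic Environments: A Sharp Lyapunov-Exponent Threshold for Exact Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller with an internal model can stabilize a plant and track a time-varying optimizer exactly when the disturbances are small and neutrally stable. We determine how far this extends to general bounded environments. We consider smooth nonlinear plants, strongly convex costs, and exosystems evolving on a compact Lyapunov stable set. The optimal regime is assumed unique in the operating region, hyperbolic, stabilizable and detectable. The answer depends on one number $r^\star$: the infimum, over ergodic measures, of the ratio between the smallest positive Lyapunov exponent of the plant and the largest exponent of the exosystem. For $1\le r<r^\star$, an output-feedback controller of class $C^r$ achieves exact tracking with local exponential stability. For generic costs, in the sense of Baire over disturbance-dependent linear terms, no $C^r$ controller with $r\ge1$ and $r>r^\star$ does so, whatever its order and measurements. When $r^\star<1$, the limitation extends to all causal controllers with bounded inputs. For generic costs, $r^\star$ is then the supremum of the $r$ for which measurement noise of size $\delta$ permits a worst-case error $O(\delta^r)$.

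## I. Introduction

Feedback optimization steers a plant to the solution of an optimization problem whose data depend on unmeasured disturbances [2]. Controllers derived from numerical algorithms require a stable plant and follow a moving solution only approximately [3]. Bianchin and Van Scoy [1] removed both restrictions by treating the gradient as a regulated output and placing a model of the disturbance generator, or exosystem, in the controller.

They pose the problem for nonlinear exosystems with bounded trajectories. Their proofs, however, are local and use that the linearized exosystem has imaginary spectrum. The question behind their program therefore remains open. Given a perfect internal model, can a controller stabilize the plant and track the optimizer in an arbitrary bounded environment?

We show that in general it cannot, and we locate the boundary. Under the optimal input, an unstable plant stays in its operating region only if its state matches a discounted integral of *future* disturbances. The controller must therefore forecast. The discount rate is an unstable exponent $a$ of the plant, while forecast errors grow at a Lyapunov exponent $\lambda$ of the exosystem. The ratio $a/\lambda$ determines how smooth an exact controller can be and how sensitive every controller must be to noise. In this respect, a strongly unstable plant is easier to optimize than a mildly unstable one.

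**Related work.** Recent work in feedback optimization removes time-scale separation for constant disturbances [4] and treats lower-triangular plants with a measured gradient [5]. The approach of [1] rests on linear and local nonlinear regulator theory [6], [7]. Nonlocal regulator theory describes steady states by invariant sets and continuous regulator equations [8], [9], and it provides continuous regulators for minimum-phase plants [10]. An observer-based regulator for an exosystem with a Lorenz block appears in [11]. There, chaos is no obstacle because no forecast is needed.

Known limitations are of other kinds. They concern perturbations of the model [12], transient energy [13], or open sets of reference signals [14]. Here the model is exact, the objective is asymptotic, and a known finite-dimensional system generates the signals. That unstable zero dynamics call for preview is the basis of stable inversion [15].

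The closest mathematical results concern invariant manifolds and graphs. Ratios of rates give lower bounds on their smoothness [16], [17], and our construction is a spectral-gap argument of this kind. Converses are known for $C^1$ persistence [18] and for contracting systems driven by hyperbolic dynamics [19]. Those converses concern the regularity of one invariant object, and do not by themselves exclude a dynamic controller that generates it.

**Contributions.** Under the assumptions of Section III, we prove three main results.

1. The number $r^\star$ in (4) is a sharp threshold. Exact, exponentially stable tracking by a $C^r$ controller, $r\geq1$, is possible for $r<r^\star$ and generically impossible for $r>r^\star$ (Theorem 5). The exosystem need not be hyperbolic or recurrent.
2. When $r^\star<1$, it is generically the optimal noise exponent among all causal controllers with bounded inputs (Theorem 7).
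3. Weaker stability does not restore smoothness. If the optimal regime is unstable and the exosystem has a positive Lyapunov exponent, then generically no $C^\infty$ controller has even a compact Lyapunov stable zero-error set covering all disturbances (Theorem 8).

The first and third results also apply to output regulation of non-minimum-phase plants in normal form.

**Organization.** Sections II and III formulate the problem. Section IV gives necessary conditions, and Sections V and VI treat static and dynamic feedback. Noise is studied in Section VII, extensions in Section VIII, and an example in Section IX. Section X concludes. Appendix A contains the longer proofs, and Appendix B the facts (F1)–(F4) from ergodic theory.

**Notation.** For non-integer $r>0$, a $C^r$ map has derivatives of order $\lfloor r\rfloor$ that are locally Hölder with exponent $r-\lfloor r\rfloor$. Smooth means $C^\infty$. We write $\log^+=\max(\log,0)$ and let $\mathbb B$ denote a closed unit ball. The constant $C$ may change from line to line.

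## II. Problem formulation

### A. Problem statement

Consider a plant and an exosystem
$$\dot x=f(x,u,w),\qquad y=c(x,w),\qquad \dot w=s(w),\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $w\in\mathbb R^p$, and $f,c,s$ are smooth. The input should minimize a cost $\phi(u,w(t))$. In [1], $\phi(u,w)=\phi_0(u,h(u,w))$, where $h$ is the equilibrium map of the plant. The tracking error is the gradient
$$g(t)=\nabla_u\phi(u(t),w(t)).$$

**Problem 1 (*Limits of exact tracking, informal*).** Suppose that $f,c,s,\phi$ are known exactly. Determine when a stabilizing controller can achieve $g(t)\to0$, and how much accuracy is lost when $y$ is noisy.

### B. Illustrative application: an unstable plant in a chaotic environment

Let $w=(\omega_1,\omega_2,\omega_3)$ evolve on the global attractor of the Lorenz system
$$\dot\omega_1=10(\omega_2-\omega_1),\quad \dot\omega_2=28\omega_1-\omega_2-\omega_1\omega_3,\quad \dot\omega_3=\omega_1\omega_2-\tfrac83\omega_3 .$$
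Take $\dot x=ax+u+\omega_3$ with $a>0$, full information $y=(x,w)$, and $\phi_0=\frac12(u^2+x^2)$. The optimal input is $-\omega_3/(1+a^2)$. Under this input, the state is bounded only if it starts at
$$\pi(w)=-\frac{a^2}{1+a^2}\int_0^\infty e^{-at}\omega_3(t)\,dt.\tag{2}$$
Heuristically, an uncertainty $\delta$ in $w$ that grows like $e^{\lambda t}$ reaches order one when $e^{-at}=\delta^{a/\lambda}$. Section IX derives a rigorous limitation for this example.

## III. Technical reformulation of the problem

### A. Standing assumptions

**Assumption 1 (*Class of environments*).** The disturbance evolves on a compact, invariant, Lyapunov stable set $W\subset\mathbb R^p$.

This covers harmonic oscillators with bounded amplitude, limit cycles and strange attractors. We cut $s$ off far from $W$, denote its flow by $\Phi_t$, and write $w_t=\Phi_t(w)$. By Lyapunov stability, every point whose backward orbit tends to $W$ belongs to $W$.

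A continuous matrix function $M$ on $W$ is called *exponentially stable* if the solutions of $\dot\xi=M(w_t)\xi$ decay exponentially, uniformly in $w\in W$.

**Assumption 2 (*Cost*).** The cost $\phi$ is smooth and uniformly strongly convex in $u$.

The minimizer $\gamma(w)$ is then smooth. Moreover $|u-\gamma(w)|\le C|g|$, and the reverse bound holds on compact sets.

**Assumption 3 (*Hyperbolic and stabilizable optimal regime*).** A compact operating region $X\subset\mathbb R^n$ is given, and the following hold.

(a) For each $w\in W$, the equation $\dot x=f(x,\gamma(w_t),w_t)$ has exactly one solution $\mathbb R\to X$, and it lies in the interior of $X$.

Denote its initial value by $\pi(w)$. The map $\pi$ has a closed graph and is therefore continuous. Let $A(w)$ and $B(w)$ be $\partial_xf$ and $\partial_uf$ at $(\pi(w),\gamma(w),w)$. Let $\Psi_t(w)$ be the transition matrix of $\dot\xi=A(w_t)\xi$.

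(b) There are continuous $\Psi$-invariant projections $P(w)$ and $Q(w)=I-P(w)$ of constant rank, and $\kappa>0$, such that
$$\|\Psi_t(w)Q(w)\|+\|\Psi_{-t}(w)P(w)\|\le Ce^{-2\kappa t},\qquad t\ge0 .$$

(c) The function $A+BK_0$ is exponentially stable for some continuous $K_0$.

The optimal regime is *unstable* if $P\neq0$. For a linear plant and a large ball $X$, Assumption 3 says that $A$ has no imaginary eigenvalue and $(A,B)$ is stabilizable.

The next assumption is used only to construct controllers. It always holds when $y=(x,w)$.

**Assumption 4 (*Detectability*).** For some continuous $L$, the function $A_L-LC_L$ is exponentially stable, where
$$A_L=\begin{bmatrix}A&\partial_wf\\0&Ds\end{bmatrix},\qquad C_L=\begin{bmatrix}\partial_xc&\partial_wc\end{bmatrix}$$
are evaluated along the optimal regime.

To define genericity, consider the costs $\phi(u,w)-b(w)^{\mathsf T}u$ with $b$ in the Fréchet space $C^\infty(\mathbb R^p,\mathbb R^m)$. The map from $b$ to the minimizer $\gamma$ is a homeomorphism of this space, with inverse $b(w)=\nabla_u\phi(\gamma(w),w)$. We therefore index these costs by $\gamma$.

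Let $\mathcal G$ be the set of $\gamma$ that satisfy Assumption 3. It is open by Lemma 1 below. A statement holds *for generic costs* if it holds on a residual, hence dense, subset of $\mathcal G$.

### B. Controller structure

We allow controllers of any order $n_c\ge0$:
$$\dot z=F_c(z,y),\qquad u=G_c(z,y),\qquad z\in\mathbb R^{n_c}.\tag{3}$$
The controller is $C^r$ if $F_c$ and $G_c$ are. We write the closed loop as $\dot\chi=V(\chi,w)$, with $\chi=(x,z)$.

**Definition 1 (*Exact tracking*).** A $C^1$ controller *tracks exactly* if there is a continuous map $\zeta:W\to X\times\mathbb R^{n_c}$ such that:

(D1a) each curve $t\mapsto\zeta(w_t)$ is a closed-loop solution along which $g=0$;

(D1b) the function $\partial_\chi V(\zeta(w),w)$ is exponentially stable.

Then $g(t)\to0$ exponentially for every $w(0)\in W$ and every $\chi(0)$ near $\zeta(w(0))$. This is the counterpart of [1, Def. 2] for disturbances that are not small. Section VIII weakens it.

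### C. The critical exponent

For an ergodic probability measure $\mu$ of the flow on $W$, define the almost sure limits
$$\lambda(\mu)=\lim_{t\to\infty}\tfrac1t\log^+\|D\Phi_t(w)\|,\qquad a(\mu)=-\lim_{t\to\infty}\tfrac1t\log\|\Psi_t(w)^{-1}P(w_t)\|.$$
Thus $a(\mu)\ge2\kappa$ is the smallest positive Lyapunov exponent of the plant, with $a(\mu)=\infty$ if $P=0$. The *critical exponent* is
$$r^\star=\inf_{\mu\ \mathrm{ergodic}}\frac{a(\mu)}{\lambda(\mu)}\in(0,\infty].\tag{4}$$
It depends on $\gamma$ in general. For a linear plant it does not: it equals the smallest real part of an unstable pole divided by $\sup_\mu\lambda(\mu)$.

The following standard estimates are proved in Appendix A. Put $R_t(w)=\Psi_t(w)^{-1}P(w_t)B(w_t)$.

**Lemma 1 (*Consequences of hyperbolicity*).** Let Assumptions 1–3 hold.

(a) There are $\epsilon_0,C>0$ with the following property. Let $\xi$ and $d$ be bounded on an interval with endpoints $t_0<t_1$, and suppose $|\dot\xi-A(w_t)\xi|\le\epsilon_0|\xi|+d(t)$. Then
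$$|\xi(t)|\le C\Big(e^{-\kappa(t-t_0)}|Q\xi(t_0)|+e^{-\kappa(t_1-t)}|P\xi(t_1)|+\sup_\tau e^{-\kappa|t-\tau|}d(\tau)\Big),$$
where terms at infinite endpoints are omitted.

(b) For each small $\epsilon>0$ there is $T_\epsilon$ such that any solution of (1) with $x(t)\in X$ and $|u(t)-\gamma(w_t)|\le\epsilon$ for $t\ge t_0$ satisfies $|x(t)-\pi(w_t)|\le C\epsilon$ for $t\ge t_0+T_\epsilon$.

(c) The set $\mathcal G$ is open. Locally, $\gamma\mapsto\pi_\gamma$ is the restriction of a smooth map from $C^0(W)$ to $C^0(W)$, with derivative in the direction $b$ given by
$$\eta_b(w)=\int_{-\infty}^0\Psi_t(w)^{-1}(QBb)(w_t)\,dt-\int_0^\infty R_t(w)b(w_t)\,dt.\tag{5}$$

(d) For each $w\in W$ and large $\tau_0$, the map $v\mapsto\int_0^{\tau_0}R_t(w)v(t)\,dt$ sends $C_c^\infty((0,\tau_0),\mathbb R^m)$ onto $\operatorname{Im}P(w)$. There is a continuous $K$ with $K=KP$ such that $A+BK$ is exponentially stable.

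## IV. Necessary conditions for exact tracking

Roughness of $\pi$ is not in itself an obstruction, since a smooth stable system driven by $w$ can have a rough steady state [17], [19]. What matters is roughness across disturbances whose entire pasts are close.

**Definition 2 (*Causal regularity*).** A *$k$-tame disc* is a smooth map $\sigma:\mathbb B\to W$, with $\dim\mathbb B\le p$, such that
$$\|D^j(\Phi_{-t}\circ\sigma)\|_\infty\le1\qquad(1\le j\le k,\ t\ge0)$$
and $\operatorname{diam}\Phi_{-t}(\sigma(\mathbb B))\to0$ as $t\to\infty$. The map $\pi$ is *causally $C^r$* if, for some $k\geq1$, the norms $\|\pi\circ\sigma\|_{C^r}$ are bounded over all $k$-tame discs.

**Proposition 2 (*Controllers impose causal regularity*).** Let Assumptions 1–3 hold and $1\le r<\infty$. If a $C^r$ controller tracks exactly, then $\pi$ is causally $C^r$.

*Proof.* By (D1a) and Assumption 3(a), the $x$-component of $\zeta$ is $\pi$. Let $\sigma$ be $(\lfloor r\rfloor+1)$-tame, and let $C_b$ be the space of bounded continuous functions on $(-\infty,0]$.

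By Taylor's formula, the past $\mathbf w(\theta)=(\Phi_t(\sigma(\theta)))_{t\le0}$ is a $C^r$ map from $\mathbb B$ to $C_b$, with norm bounded independently of $\sigma$. The trajectory $\chi^\theta=\zeta\circ\mathbf w(\theta)\in C_b$ depends continuously on $\theta$, with a modulus given by that of $\zeta$.

Fix $\theta_0$ and let $M(t)$ be $\partial_\chi V$ along $\chi^{\theta_0}$. Let $\Gamma d$ be the bounded solution of $\dot\xi=M\xi+d$. By (D1b), $\Gamma$ is bounded on $C_b$, uniformly in $\sigma$ and $\theta_0$. The difference $\xi=\chi^\theta-\chi^{\theta_0}$ solves
$$\xi=\Gamma\big[V(\chi^{\theta_0}+\xi,\mathbf w)-V(\chi^{\theta_0},\mathbf w(\theta_0))-M\xi\big]$$
with $\mathbf w=\mathbf w(\theta)$. The right side is $C^r$ in $(\xi,\mathbf w)$, and its $\xi$-derivative vanishes at $(0,\mathbf w(\theta_0))$.

By the implicit function theorem, $\xi$ is a $C^r$ function of $\mathbf w$ near $\mathbf w(\theta_0)$. The radius and the $C^r$ bound depend only on $V$, $\zeta$ and the constants in (D1b). Evaluating at $t=0$ proves the claim. ∎

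The central step of the paper is the next result.

**Theorem 3 (*Generic limit on causal regularity*).** Let Assumptions 1–3 hold. For generic costs, $\pi$ is not causally $C^r$ for any $r>r^\star$.

The proof is postponed to Appendix A. It changes $\gamma$ in a thin tube that one disturbance trajectory enters after a time $T$, while several trajectories with almost the same past avoid it. Up to subexponential factors, this moves $\pi$ by $e^{-aT}$ at one point of a cluster of diameter $e^{-\lambda T}$. Such a change is incompatible with a $C^r$ bound when $r\lambda>a$.

## V. The static-feedback problem

The feedback $\gamma(w)+K(x-\pi(w))$ of [1] contains $\pi$, which can be rough even for a stable plant. We feed back the displacement from the stable manifold of the optimal regime instead.

**Theorem 4 (*Static feedback below the threshold*).** Let Assumptions 1–3 hold, and let $0<r<r^\star$ or $r=r^\star=\infty$. There is a $C^r$ map $H(x,w)$, with $\partial_xH$ continuous, such that $H(\pi(w),w)=\gamma(w)$ on $W$ and $A+B\,\partial_xH(\pi(w),w)$ is exponentially stable.

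*Proof.* If $P=0$, take $H=\gamma$. Otherwise it suffices to find a $C^r$ map $\psi$ near the graph of $\pi$, with $\partial_x\psi$ continuous, such that
$$\psi(\pi(w),w)=0,\qquad P(w)\,\partial_x\psi(\pi(w),w)=P(w)\qquad(w\in W).\tag{6}$$
Indeed, the gain of Lemma 1(d) then satisfies $K\partial_x\psi=K$ on the graph. We take $H=\gamma+\tilde K\psi$, with $\tilde K$ smooth and close to $K$, and cut $\psi$ off away from the graph. Assume first that $r<\infty$.

*Step 1: uniform rates.* Fix $r<r_1<r^\star$. The families
$$\varphi_t=\log\|\Psi_t^{-1}P(w_t)\|,\qquad l_t=\log^+\|D\Phi_t\|$$
are subadditive. For every ergodic $\mu$, the growth rate of $\varphi_t+r_1l_t$ is at most $-2\kappa(1-r_1/r^\star)<0$. By (F1), $\varphi_T+r_1l_T<0$ on $W$ for some $T$.

Choose a smooth $\alpha>0$ with $r_1l_T<T\alpha<-\varphi_T$ on $W$. Split $[0,t]$ into blocks of length $T$ and average over their offset. This gives
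$$\varphi_t\le C-\hat t,\qquad r_1l_t\le C+\hat t,\qquad \hat t:=\int_0^t\alpha(w_\tau)\,d\tau .$$

Use $\hat t$ as time, that is, divide $f$ and $s$ by $\alpha(w)$. The orbits, $\pi$ and $P$ are unchanged. The derivative of the new exosystem flow is
$$D\Phi_t-\frac{s(w_t)}{\alpha(w_t)}\int_0^tD\alpha(w_\tau)D\Phi_\tau\,d\tau=O(e^{\hat t/r_1}).$$
Let $(x,w)\mapsto(F(x,w),S(w))$ be the flow under $u=\gamma(w)$ over a long fixed interval of the new time. Put $M(w)=\partial_xF(\pi(w),w)$. There are $0<\rho_-<1<\rho_+$ such that, on $W$,
$$\|MQ\|<\tfrac14,\qquad\|M^{-1}(P\circ S)\|<\tfrac14\rho_-,\qquad\|DS\|<\rho_+,\qquad\rho_-\rho_+^r<1.\tag{7}$$

*Step 2: finite horizons.* Choose smooth approximations $\tilde\pi$ of $\pi$ and $\tilde P$ of $P$, with $\tilde P$ projection-valued, and put $\tilde Q=I-\tilde P$. By Assumption 1, we can work on an arbitrarily small forward-invariant neighborhood $W'$ of $W$. Set
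$$E(\xi,w)=F(\tilde\pi(w)+\xi,w)-\tilde\pi(Sw).$$
Let $Y(w)$ be $\tilde P(Sw)$ followed by the inverse of
$$\tilde P(Sw)\,\partial_\xi E(0,w):\operatorname{Im}\tilde P(w)\to\operatorname{Im}\tilde P(Sw).$$
In this proof only, write $w_k=S^kw$. For $N\le\infty$, define a map on sequences $(\xi_k)_{0\le k\le N}$ by
$$(\mathcal T\xi)_k=\tilde Q(w_k)E(\xi_{k-1},w_{k-1})+\tilde P(w_k)\xi_k+Y(w_k)\big(\xi_{k+1}-E(\xi_k,w_k)\big).$$
At $k=0$, read $E(\xi_{-1},w_{-1})$ as $x-\tilde\pi(w)$. At $k=N$, omit the last two terms. Applying $\tilde Q$ and $\tilde P$ shows that fixed points satisfy $\xi_{k+1}=E(\xi_k,w_k)$.

The derivatives of $(\mathcal T\xi)_k$ in $\xi_{k-1},\xi_k,\xi_{k+1}$ are close to $MQ$, $0$ and $M^{-1}(P\circ S)$, respectively. On a small fixed ball, their norms are therefore at most $\frac14$, $\frac14$ and $\frac14\rho_-$. Refine the approximations, shrink $W'$, and keep $x$ near $\tilde\pi(w)$, so that $\mathcal T$ maps this ball into its interior.

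Then $\mathcal T$ is a $\frac34$-contraction in the maximum norm. Its fixed point $\xi^N$ is smooth in $x$ and in the sequence $(w_k)$, with derivative bounds in that norm independent of $N$.

For finite $N$, it is also a $\frac34$-contraction in the norm $\max_k\rho_-^{k-N}|\xi_k|$. The truncation of $\xi^\infty$ violates only the equation at $k=N$, and by a bounded amount. Hence
$$|\xi_0^N-\xi_0^\infty|\le C\rho_-^N .$$

*Step 3: regularity.* The chain rule and induction on $j$ give $\|D^jS^k\|\le C_j\rho_+^{jk}$ on $W'$. Thus $\|\xi_0^N\|_{C^j}\le C_j\rho_+^{jN}$ as a function of $(x,w)$. Interpolation between $C^0$ and $C^j$ on small balls yields
$$\|\xi_0^{N+1}-\xi_0^N\|_{C^r}\le C\big(\rho_-^{1-r/j}\rho_+^r\big)^N .$$
By (7), this is summable for large $j$, so $\xi_0^\infty$ is $C^r$. Interpolating in $x$ alone shows that $\partial_x\xi_0^\infty$ is continuous.

Put $\psi=x-\tilde\pi(w)-\xi_0^\infty$. For $w\in W$ and $x=\pi(w)$, the fixed point is $\xi_k^\infty=(\pi-\tilde\pi)(w_k)$, so $\psi=0$. At such a point, $\partial_x\xi_k^\infty$ is a bounded forward orbit of $M$. Therefore $P\,\partial_x\xi_0^\infty=0$, and (6) follows.

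*Step 4: the case $r=r^\star=\infty$.* Now every $\lambda(\mu)$ vanishes. Construct $\psi$ once, without a time change and with $\rho_-=\frac12$. For every $\rho_+>1$, (F1) gives $\|DS^k\|\le C\rho_+^k$ on some forward-invariant neighborhood of $W$.

By Step 3, for each finite $r$ the map $\psi$ is $C^r$ on a neighborhood of the graph. Whitney's extension theorem [20] gives a smooth map with the same derivatives of all orders on the graph. It satisfies (6). ∎

## VI. The dynamic-feedback problem: a sharp threshold

We combine $H$ with the observer architecture of [1], using a gain that depends on the estimated disturbance.

**Algorithm 1 (*Controller design*).**

1. Construct $H$ as in Theorem 4.
2. Choose a smooth $L$ that satisfies Assumption 4. One exists by approximation.
3. With $z=(z_1,z_2)\in\mathbb R^n\times\mathbb R^p$, set
$$\dot z=\begin{bmatrix}f(z_1,u,z_2)\\ s(z_2)\end{bmatrix}-L(z_2)\big(c(z_1,z_2)-y\big),\qquad u=H(z_1,z_2).$$

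**Theorem 5 (*Solvability of the exact tracking problem*).** Let Assumptions 1–3 hold and $1\le r\le\infty$.

(i) If Assumption 4 holds, and $r<r^\star$ or $r=r^\star=\infty$, then Algorithm 1 gives a $C^r$ controller of order $n+p$ that tracks exactly.

(ii) For generic costs, no $C^r$ controller with $r>r^\star$ tracks exactly. This holds for every order $n_c$ and every output map, including $y=(x,w)$.

*Proof.* For (i), the map $\zeta(w)=(\pi(w),\pi(w),w)$ satisfies (D1a). Use the coordinates $\xi=x-\pi(w)$ and $\tilde z=z-(x,w)$. The linearization is block triangular, with diagonal blocks $A+B\,\partial_xH$ and $A_L-LC_L$. Both are exponentially stable, which gives (D1b).

Part (ii) follows from Proposition 2 and Theorem 3. ∎

In particular, consider a generic cost whose optimal regime is unstable and detectable. A smooth exact controller exists *if and only if* the exosystem has no positive Lyapunov exponent.

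**Remark 1 (*Relation to the regulator equations*).** Under Assumption 3, the pair $(\pi,\gamma)$ always solves the regulator equations of [1] along trajectories. Thus a continuous solution, stabilizability and detectability do not imply solvability. The local theory cannot see this. If $Ds(0)$ has imaginary spectrum and $W$ shrinks to $\{0\}$ around a hyperbolic equilibrium of the plant, then $\sup_\mu\lambda(\mu)\to0$ and $r^\star\to\infty$.

**Remark 2 (*Pre-stabilization*).** An inner stabilizing loop is part of the controller (3). It does not avoid the limitation as long as the physical input must be optimal.

## VII. Tracking under measurement noise

For $r^\star<1$, one might hope to escape Theorem 5 with nonsmooth, hybrid or infinite-dimensional controllers. We now allow all of these.

The controller measures $y+v$, where $v$ is measurable and $|v(t)|\le\delta$. It also receives an initial guess $\hat w\in W$ with
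$$|x(0)-\pi(\hat w)|+|w(0)-\hat w|\le\epsilon_\circ,$$
where $\epsilon_\circ>0$ is fixed. A *causal controller* is any nonanticipating map from $(\hat w,y+v)$ to a measurable input. It may depend on $\delta$.

The controller is *admissible* if, for all such data, closed-loop solutions exist, each extends to $[0,\infty)$ with $x(t)\in X$, and their inputs have a common bound. Define
$$\mathcal E(\delta)=\inf_{\text{admissible controllers}}\ \limsup_{t\to\infty}\ \sup_{\text{solutions}}|g(t)|,$$
where the supremum covers all initial data and all noises.

**Proposition 6 (*Accuracy imposes causal regularity*).** Let Assumptions 1–3 hold and $0<r\le1$. If $\mathcal E(\delta)=O(\delta^r)$ as $\delta\to0$, then $\pi$ is causally $C^{r'}$ for all $0<r'<r$.

*Proof.* Let $w=\sigma(\theta)$ and $w'=\sigma(\theta')$ lie on a 1-tame disc, with $\Delta=|\theta-\theta'|>0$ small. Then $|w_{-t}-w'_{-t}|$ is at most $\Delta$ and tends to zero. Put $\delta=C_1\Delta$, with $C_1$ specified below.

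By hypothesis and Lemma 1(b), there are an admissible controller and a time $t_1$ such that every solution satisfies
$$|x(t)-\pi(w(t))|+|u(t)-\gamma(w(t))|\le C\delta^r,\qquad t\ge t_1.\tag{8}$$
Here $C$ does not depend on $\delta$. For $T>t_1$, let $(x,u)$ be a noise-free solution with $w(0)=\hat w=w_{-T}$ and $x(0)=\pi(\hat w)$.

We construct a trajectory $x+\xi$ with the same input and the disturbance $w'_{t-T}$. On $[t_1,T]$ it must solve
$$\dot\xi=A(w_{t-T})\xi+d(t,\xi),\qquad |d(t,0)|\le C|w'_{t-T}-w_{t-T}|.$$
By (8), the Lipschitz constant of $d$ in $\xi$ is small when $\xi$ and $\Delta$ are small. The contraction principle gives a small solution with $Q\xi(t_1)=0$ and $P\xi(T)=0$. By Lemma 1(a), $|\xi|\le C\Delta$ on $[t_1,T]$, and $\xi(t_1)\to0$ as $T\to\infty$.

Continue $\xi$ backward to $[0,t_1]$. There $x$ and $u$ are bounded independently of $T$, so Gronwall's inequality gives $\sup_{[0,t_1]}|\xi|\to0$.

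For large $T$, the two outputs thus differ by at most $C_1\Delta$ on $[0,T]$. The constant $C_1$ depends only on the dichotomy and on local bounds for $f$ and $c$. Take this difference as the noise in the second experiment, and keep the same $\hat w$. The controller then sees identical data, so the second trajectory is also a closed-loop solution.

Applying (8) to both solutions at time $T$ gives
$$|\pi(w)-\pi(w')|\le2C\delta^r+C\Delta\le C'\Delta^r,$$
uniformly over the discs. ∎

**Theorem 7 (*Optimal noise exponent*).** Let Assumptions 1–3 hold and $0<r\le1$.

(i) If Assumption 4 holds, $r<r^\star$, and $\epsilon_\circ$ is small, then $\mathcal E(\delta)=O(\delta^r)$.

(ii) For generic costs and $r>r^\star$, we have $\limsup_{\delta\to0}\mathcal E(\delta)/\delta^r=\infty$, for every $\epsilon_\circ>0$ and every output map.

*Proof.* Part (ii) follows from Proposition 6 and Theorem 3.

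For (i), run Algorithm 1 from $z(0)=(\pi(\hat w),\hat w)$, replacing $H$ by a smooth map within $\delta^r$ of it. While $\xi$, $\tilde z$ and $\delta$ are small,
$$\dot{\tilde z}=(A_L-LC_L+o(1))\tilde z+O(\delta),$$
$$\dot\xi=(A+B\,\partial_xH+o(1))\xi+O(|\tilde z|^r+\delta^r).$$
By exponential stability, the errors remain small if $\epsilon_\circ$ and $\delta$ are small. The controller is therefore admissible. After a time that is uniform over all solutions, $\tilde z=O(\delta)$ and $\xi=O(\delta^r)$. Hence $|g|\le C(|\xi|+|\tilde z|^r+\delta^r)=O(\delta^r)$. ∎

A finite gain from small noise to tracking error is thus achievable when $r^\star>1$. When $r^\star<1$, it is generically unachievable by any admissible controller.

## VIII. Extensions

### A. Controllers that are not exponentially stabilizing

Definition 1 excludes controllers with clocks, slow adaptation, or chaotic dynamics of their own. The next result, proved in Appendix A, allows them.

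**Theorem 8 (*Necessity under Lyapunov stability*).** Let Assumptions 1–3 hold, and fix a countable family $\mathcal M$ of ergodic measures. For generic costs, the following holds. Suppose that a $C^r$ controller, $r>1$, produces a compact invariant set $\mathcal A\subset X\times\mathbb R^{n_c}\times W$ such that:

- $\mathcal A$ projects onto $W$;
- $\mathcal A$ is Lyapunov stable relative to $\{w\in W\}$;
- $g=0$ on $\mathcal A$.

Then $r\lambda(\mu)\le a(\mu)$ for all $\mu\in\mathcal M$.

For an unstable optimal regime, one measure with $\lambda(\mu)>0$ therefore excludes all such smooth controllers, generically. For linear plants, a maximizing sequence of measures gives the same threshold $r^\star$ in the range $r>1$.

### B. Non-minimum-phase output regulation

Consider a smooth plant in normal form,
$$\dot x=f(x,u,w),\qquad u^{(j)}=f_0(x,\mathbf u,w)+f_1(x,\mathbf u,w)v,\qquad\mathbf u=(u,\dots,u^{(j-1)}).$$
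Now $v$ is the input, and the output $u$ must follow a reference $\gamma(w)$. Assumption 3 concerns the zero dynamics.

The $\mathbf u$-subsystem together with a $C^r$ regulator is a $C^r$ controller (3) with $y=(x,w)$. Hence Theorems 5(ii) and 8 apply to generic references, with $\phi=\frac12|u-\gamma(w)|^2$.

Conversely, suppose that $f_1$ is invertible. A preliminary feedback makes $u-\gamma(w)$ obey a Hurwitz linear equation driven by a new input. The resulting plant is hyperbolic and has the same positive exponents. If its linearization is stabilizable, Theorem 4 gives a $C^r$ full-information regulator for $1\le r<r^\star$. In output regulation, unstable zeros therefore play the role of the unstable poles in (4).

## IX. Application to the Lorenz environment

In the example of Section II-B, the obstruction occurs for the given quadratic cost, with no appeal to genericity. The origin of the Lorenz system has the unstable eigenvalue $\lambda_0=(\sqrt{1201}-11)/2\approx11.83$. Moreover,
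$$\tfrac{d}{dt}\big(\omega_3-\tfrac1{20}\omega_1^2\big)=-\tfrac83\big(\omega_3-\tfrac1{20}\omega_1^2\big)+\tfrac{13}{15}\omega_1^2,$$
so $\omega_3\ge\omega_1^2/20$ on $W$.

Take $w'\neq0$ on the local unstable curve of the origin, where $\omega_1\ne0$. The integrand in (2) is nonnegative, so
$$|\pi(w'_{-T})-\pi(0)|\ge e^{-aT}|\pi(w')|>0,\qquad\text{while}\qquad|w'_{-T}|\le Ce^{-\lambda_0T}.$$
By (F4), this curve is $k$-tame after rescaling, for every $k$. If $a<\lambda_0$, then $\pi$ is not causally $C^r$ for any $r>a/\lambda_0$.

By Propositions 2 and 6, for $0<a<\lambda_0$ no $C^1$ controller tracks exactly, and $\mathcal E(\delta)$ is not $O(\delta^r)$ for $a/\lambda_0<r\le1$. In contrast, $a>\max_W\|Ds\|$ implies $r^\star>1$. In that case a $C^1$ controller tracks exactly, and $\mathcal E(\delta)=O(\delta)$ for small $\epsilon_\circ$.

## X. Conclusions

An internal model does not suffice for exact feedback optimization of an unstable plant. The environment must also be predictable over the horizon set by the plant's instability. For hyperbolic optimal regimes and generic costs, the ratio $r^\star$ measures this requirement sharply. The borderline case $r=r^\star<\infty$, nonhyperbolic regimes, and convergence from large initial errors are not settled here.

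## Appendix A. Complementary proofs

### A. Proof of Lemma 1

(a) Integrate the $Q$-component from $t_0$ and the $P$-component from $t_1$. This bounds $|\xi(t)|$ by the boundary terms plus $C\int e^{-2\kappa|t-\tau|}(\epsilon_0|\xi|+d)\,d\tau$. For fixed $\bar t$, multiply by $e^{-\kappa|t-\bar t|}$ and take the supremum over $t$. The term containing $\epsilon_0$ is absorbed when $\epsilon_0$ is small.

(b) For small $\epsilon$ and after a fixed delay, $x(t)$ stays in any prescribed neighborhood of $\pi(w_t)$. Otherwise, the Arzelà–Ascoli theorem would produce a second complete solution in $X$ with $u=\gamma(w)$. Now apply (a) with $t_1=\infty$.

(c) Let $\Gamma$ be the bounded operator on $C^0(W)$ obtained from (5) by putting a general function in place of $Bb$. Apply the implicit function theorem to
$$\xi=\Gamma\big[f(\pi+\xi,\gamma+b,\cdot)-f(\pi,\gamma,\cdot)-A\xi\big].$$
This gives complete solutions $\pi+\xi$ that depend smoothly on $b$, with derivative (5). The compactness argument in (b), followed by (a), shows that they are unique in $X$. Dichotomies and exponential stability persist under uniformly small perturbations [21].

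(d) If $v$ is the stabilizing input for the linearized plant started at $\xi_0\in\operatorname{Im}P(w)$, then $\xi_0=-\int_0^\infty R_tv\,dt$. The ranges of the $R_t(w)$ therefore span $\operatorname{Im}P(w)$. Finitely many times suffice, which proves the first claim.

The Gramian $\mathcal W=\int_0^\infty R_tR_t^{\mathsf T}dt$ is continuous with range $\operatorname{Im}P$. Put $K=-B^{\mathsf T}P^{\mathsf T}\mathcal W^\dagger P$. Differentiation shows that the solutions of $\dot\xi=(A+PBK)\xi$ in $\operatorname{Im}P$ are
$$\xi(t)=\Psi_t\int_t^\infty R_\tau R_\tau^{\mathsf T}q\,d\tau=\mathcal W(w_t)\big(\Psi_t^{-1}P(w_t)\big)^{\mathsf T}q,\qquad q\in\mathbb R^n.$$
These decay exponentially, and so does the $Q$-component that they drive. ∎

### B. Roughness of the linear response

In this subsection and the next, assume $P\ne0$ and fix an ergodic $\mu$ with $\lambda=\lambda(\mu)>0$. Otherwise the desired inequality $r\lambda(\mu)\le a(\mu)$ is trivial. Take $\beta$, the $d$-dimensional discs $\sigma_w$, and the set $\Lambda$ from (F4). Write $a=a(\mu)$.

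Fix an integer $\ell\ge0$. For large integers $T$, put $\varrho_T=Te^{-\beta T}$. For $w\in\Lambda$, define a seminorm on $C^0(W,\mathbb R^n)$ by
$$[\eta]_{T,w}=\inf_{\deg q\le\ell}\ \max_{|\theta|\le\varrho_T}|\eta(\sigma_w(\theta))-q(\theta)|,$$
where $q$ ranges over vector polynomials. Fix an open cube containing $W$.

**Lemma 9 (*Localized perturbations*).** Fix $\gamma\in\mathcal G$, an integer $k$, and $\epsilon>0$. Let $\Lambda_T$ be the set of $w\in\Lambda$ for which some smooth $b$, supported in the cube, satisfies
$$\|b\|_{C^k}\le1,\qquad[\eta_b]_{T,w}>e^{-(a+\epsilon)T}.$$
Then $\mu(\Lambda\setminus\Lambda_T)\to0$ as $T\to\infty$.

*Proof.* By invariance of $\mu$ and dominated convergence, it suffices to prove the following for almost every $w$: if $T$ is large and $w_{-T}\in\Lambda$, then $w_{-T}\in\Lambda_T$. Fix a typical $w$. Constants may depend on it. Put $J=1+\binom{d+\ell}{\ell}$.

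*Step 1: test points.* We choose finitely many points $w^i\in\sigma_w(\mathbb B)$ such that, for some $t_0$,
$$|w^j-w^i_{-t}|\ge t^{-4}\qquad\text{for all }i,j\text{ and }t\ge t_0.\tag{9}$$
In particular, none of these points is periodic or an equilibrium.

*Case I: $s(w)\ne0$ or $d\ge2$.* The disc contains a short arc $\mathcal I$ lying in a cross-section of a flow box. Indeed, if $s(w)\neq0$, then $s(w)$ is not tangent to the disc, because $D\Phi_ts(w)=s(w_t)$ is bounded. If $s(w)=0$, then $s$ is nonzero elsewhere on the disc, and $d\ge2$ provides a direction not parallel to it.

An orbit segment of duration $N$ crosses the box $O(N)$ times. The points of $\mathcal I$ within $N^{-3}$ of $\{w_{-t}:0\le t\le N\}$ therefore have total length $O(N^{-2})$. By the Borel–Cantelli lemma, almost every $w'\in\mathcal I$ satisfies $|w'-w_{-t}|\ge(t+1)^{-3}$ for large $t$.

Each orbit meets $\mathcal I$ in a countable set, so we can choose $J$ such points on distinct orbits. Their backward orbits approach that of $w$ exponentially, which gives (9).

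*Case II: $s(w)=0$ and $d=1$.* Near $w$, the two sides of the disc lie on two distinct orbits. Choose $\ell+1$ distinct points on each side. Then (9) holds because $w^i_{-t}\to w\neq w^j$.

*Step 2: backward growth.* Let $\Theta_i(T)$ be the norm of $\Psi_{-T}(w^i)$ restricted to $\operatorname{Im}P(w^i)$. The difference $\pi(w^i_{-t})-\pi(w_{-t})$ tends to zero by uniform continuity, and it does so exponentially by Lemma 1(a). Hence $A(w^i_{-t})-A(w_{-t})$ decays exponentially.

The backward cocycle at $w$ has the exponent $-a$. By (F2), some vector satisfies $T^{-1}\log|\Psi_{-T}(w^i)\xi|\to-a$. Its backward orbit is bounded, so it lies in $\operatorname{Im}P(w^i)$. Thus, for large $T$,
$$\Theta_i(T)\ge e^{-(a+\epsilon/2)T}.\tag{10}$$

*Step 3: a perturbation that affects one orbit.* Fix $j$. Let $\xi_T\in\operatorname{Im}P(w^j)$ be a unit vector attaining $\Theta_j(T)$. A fixed linear right inverse in Lemma 1(d) gives $v_T$ with
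$$\int_0^{\tau_0}R_t(w^j)v_T(t)\,dt=\xi_T.$$
The functions $v_T$ have a common compact support in $(0,\tau_0)$ and uniformly bounded derivatives of each order.

Since $w^j$ is not periodic, $(t,\upsilon)\mapsto\Phi_t(w^j+\upsilon)$ is an embedding for $0\le t\le\tau_0$ and small $\upsilon\perp s(w^j)$. Take a smooth cutoff $\varsigma$ supported in the unit ball, with $\varsigma(0)=1$. Define
$$b\big(\Phi_t(w^j+\upsilon)\big)=\varsigma(T^9\upsilon)\,v_T(t),$$
and set $b=0$ elsewhere. Then $\|b\|_{C^0}\le C$ and $\|b\|_{C^k}\le CT^{9k}$.

Let $i=j$, or let $w^i$ lie on a different orbit from $w^j$. If $b(w^i_\tau)\ne0$, then $|w^i_{\tau-t}-w^j|\le T^{-9}$ for some $t\in(0,\tau_0)$. For large $T$, (9) excludes this when $-T^2\le\tau\le-t_0$.

Now fix $t_1>\tau_0$. As $T\to\infty$, the tube shrinks to a compact piece of the orbit of $w^j$. Hence, for large $T$, the only visit to it during $[-t_0,t_1]$ is the intended one, with $i=j$ and $\tau\in(0,\tau_0)$. Later visits contribute $O(e^{-2\kappa t_1})$ to $\int_0^\infty R_\tau(w^i)b(w^i_\tau)\,d\tau$.

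Since $t_1$ is arbitrary, (5) gives
$$\eta_b(w^i_{-T})=-\Psi_{-T}(w^i)\big(\delta_{ij}\xi_T+o(1)\big)+O(e^{-\kappa T^2}).$$
The $o(1)$ term lies in $\operatorname{Im}P(w^i)$. The last term is the $Q$-integral, which involves only visits before time $-T^2$. By (10),
$$|\eta_b(w^j_{-T})|=(1+o(1))\Theta_j,\qquad|\eta_b(w^i_{-T})|=o(\Theta_i)\ \text{ for $w^i$ on another orbit}.\tag{11}$$

*Step 4: eliminating polynomials.* Let $w_{-T}\in\Lambda$ with $T$ large. By (P1) at $w$ and (P2) at $w_{-T}$, we have $w^i_{-T}=\sigma_{w_{-T}}(\theta_i)$ with $|\theta_i|\le\varrho_T$.

For any $J$ of these points, a dimension count gives weights $\alpha_i$ with $\sum|\alpha_i|=1$ and $\sum\alpha_iq(\theta_i)=0$ whenever $\deg q\le\ell$. Consequently,
$$[\eta_b]_{T,w_{-T}}\ge\Big|\sum_i\alpha_i\eta_b(w^i_{-T})\Big|.$$

In Case I, use all $J$ points and choose $j$ to maximize $|\alpha_j|\Theta_j$.

In Case II, choose $j$ to maximize $\Theta_j$. Use $w^j$ and the $\ell+1$ points on the other side. On the disc the flow is $\dot\theta=\lambda\theta+O(\theta^2)$, so the numbers $e^{\lambda T}\theta_i$ have distinct limits. The $\alpha_i$ are normalized divided-difference weights, so $|\alpha_j|$ is bounded away from zero.

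In both cases, (11) gives $[\eta_b]_{T,w_{-T}}\ge C^{-1}\min_i\Theta_i$. Dividing $b$ by $CT^{9k}$ and using (10) finishes the proof. ∎

### C. From the linear response to the nonlinear plant

For non-integer $r>0$ and integers $\nu,N\ge2$, let $\mathcal F(\mu,\beta,r,\nu,N)$ be the set of $\gamma\in\mathcal G$ such that
$$\mu\big\{w\in\Lambda:\|\pi_\gamma\circ\sigma_w(\cdot/N)\|_{C^r}>N\big\}\le\frac{\mu(\Lambda)}{4\nu}.\tag{12}$$
Hölder norms are lower semicontinuous under uniform convergence. By Fatou's lemma, this set is closed in $\mathcal G$.

**Lemma 10 (*Robust regularity forces a gap*).** At every interior point $\gamma$ of $\mathcal F(\mu,\beta,r,\nu,N)$, we have $a(\mu)\ge r\beta(1-1/\nu)$.

*Proof.* Put $\ell=\lfloor r\rfloor$ and fix $\epsilon>0$. Choose $k_0$ and $\epsilon_1$ such that $\gamma+b$ satisfies (12) whenever $\|b\|_{C^{k_0}}\le\epsilon_1$. By Lemma 1(c), we may also assume that the first $\nu$ derivatives of $b\mapsto\pi_{\gamma+b}$ are bounded there.

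We first find one perturbation that works for many $w$, using random signs as in [22]. Let $b_1,b_2,\dots$ be the real vector Fourier modes of the cube. Scale those of frequency $\mathsf n\in\mathbb Z^p$ by a small multiple of $(1+|\mathsf n|)^{-k_0-p-1}$, so that $\sum\|b_i\|_{C^{k_0}}\le\epsilon_1$.

For $k=k_0+2p+2$, each function in Lemma 9 equals $\sum t_ib_i$ on the cube, with $\sum|t_i|\le C$. Hence each $w\in\Lambda_T$ has an index $i$ with $[\eta_{b_i}]_{T,w}\ge C^{-1}e^{-(a+\epsilon)T}$. For large $T$, finitely many indices serve at least three quarters of $\Lambda$ in measure.

Sum these $b_i$ with independent random signs. Every seminorm satisfies $[\eta'+\eta]+[\eta'-\eta]\ge2[\eta]$. So, for each of those $w$, the sum $b$ satisfies
$$[\eta_b]_{T,w}\ge C^{-1}e^{-(a+\epsilon)T}\tag{13}$$
with probability at least $\frac12$. By Fubini's theorem, one choice of signs gives (13) on at least three eighths of $\Lambda$. Fix this $b$.

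Put $\tau=\varrho_T^{r/\nu}$. Polynomial interpolation at $\nu$ equally spaced nodes gives constants $c_i$, depending only on $\nu$, such that
$$\eta_b=\frac1\tau\sum_{i=0}^{\nu-1}c_i\,\pi_{\gamma+i\tau b}+O(\tau^{\nu-1})\quad\text{in }C^0(W),$$
uniformly in $b$.

For large $T$, all $\nu$ costs $\gamma+i\tau b$ satisfy (12). Their exceptional sets cover at most one quarter of $\Lambda$, so some $w$ satisfying (13) lies outside all of them. At this $w$, Taylor's formula gives $[\pi_{\gamma+i\tau b}]_{T,w}\le C\varrho_T^r$. Therefore
$$e^{-(a+\epsilon)T}\le C\big(\varrho_T^r/\tau+\tau^{\nu-1}\big)=2C\big(Te^{-\beta T}\big)^{r(1-1/\nu)}.$$
Let $T\to\infty$ and then $\epsilon\to0$. ∎

### D. Proof of Theorem 3

For rational non-integer $r'>0$ and integers $k,N$, let $\mathcal F'(r',k,N)$ be the set of $\gamma\in\mathcal G$ with $\|\pi_\gamma\circ\sigma\|_{C^{r'}}\le N$ for all $k$-tame discs. These countably many sets are closed. Removing their boundaries from $\mathcal G$ leaves a residual set.

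Let $\gamma$ belong to this set, and suppose that $\pi_\gamma$ is causally $C^r$. For each such $r'<r$, the point $\gamma$ lies in some $\mathcal F'(r',k,N)$, and hence in its interior.

Take any ergodic $\mu$ with $\lambda(\mu)>0$, and any $\beta$ and $\nu$ as above. By (P1), for large $N'\geq N$ all discs $\sigma_w(\cdot/N')$ with $w\in\Lambda$ are $k$-tame. Thus
$$\mathcal F'(r',k,N)\subset\mathcal F(\mu,\beta,r',\nu,N').$$
Lemma 10 gives $a(\mu)\ge r'\beta(1-1/\nu)$. Let $\nu\to\infty$, $\beta\to\lambda(\mu)$ and $r'\to r$. Since $\mu$ was arbitrary, $r\le r^\star$. ∎

### E. Proof of Theorem 8

Remove from $\mathcal G$ the boundaries of the sets $\mathcal F(\mu,\beta,r',\nu,N)$ with $\mu\in\mathcal M$, $\lambda(\mu)>0$, and $\beta,r'$ rational. Consider a remaining cost and a controller as in the theorem. By Assumption 3(a), $x=\pi(w)$ on $\mathcal A$.

Fix such $\mu$ and $\beta$, and a rational non-integer $r'\in(1,r)$. The invariant probability measures on $\mathcal A$ that project to $\mu$ form a nonempty compact convex set. An extreme point $\tilde\mu$ is ergodic.

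Apply (F3) to the closed loop and $\tilde\mu$, with a rate in $(\beta,\lambda(\mu))$ that is not an exponent. Through almost every point we obtain a $C^{r'}$ disc $\mathcal D$. After shrinking, it projects into $\sigma_w(\mathbb B)\subset W$ by (P2). Its backward orbits tend to $\mathcal A$, so Lyapunov stability gives $\mathcal D\subset\mathcal A$.

The projection maps each Oseledets space of the closed loop into the exosystem's space with the same exponent, and the images span $\mathbb R^p$. It follows that $\mathcal D\to\sigma_w(\mathbb B)$ is a submersion at the base point. It has a local $C^{r'}$ section, whose $x$-component is $\pi$.

Thus $\pi\circ\sigma_w$ is $C^{r'}$ near $0$ for $\mu$-almost every $w$. For each $\nu$, the cost therefore belongs to $\mathcal F(\mu,\beta,r',\nu,N)$ for large $N$, and hence to its interior. Apply Lemma 10 and pass to the limit as before. ∎

## Appendix B. Basic concepts from smooth ergodic theory

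We use the Oseledets theorem and the following facts.

**(F1) Uniform subadditive growth** [23]. If $\varphi_t(w)$ is continuous and subadditive over the flow on $W$, then
$$\lim_{t\to\infty}\frac1t\max_W\varphi_t=\sup_{\mu\ \mathrm{ergodic}}\ \lim_{t\to\infty}\frac1t\int\varphi_t\,d\mu .$$

**(F2) Stability of exponents** [24, Thm. 4.1]. Let $(M_k)$ and $(M_k')$ be bounded matrix sequences with bounded inverses, whose difference decays exponentially. Put $U_k=M_k\cdots M_1$, and suppose that $(U_k^{\mathsf T}U_k)^{1/2k}$ converges. Then every growth rate $\lim k^{-1}\log|U_k\xi|$ is also the exact growth rate of some vector under $(M'_k)$. The smallness hypothesis of [24] is met after changing finitely many factors, which does not change the set of rates.

**(F3) Fast unstable manifolds** [24, Sec. 6]. Consider a $C^r$ flow, with $r>1$ non-integer, and a compactly supported ergodic measure. Let $\beta>0$ not be a Lyapunov exponent. Through almost every point passes a $C^r$ disc tangent to the sum of the Oseledets spaces with exponents above $\beta$. On this disc, the backward flow over time $t$ contracts distances by a factor at most $Ce^{-\beta t}$, where $C$ depends on the point.

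**(F4) Uniform discs for the exosystem.** Let $\lambda(\mu)>0$ have multiplicity $d$, and let $\beta\in(0,\lambda(\mu))$ exceed all the other exponents. For almost every $w$ there is a smooth embedding $\sigma_w:\mathbb B\subset\mathbb R^d\to W$, measurable in $w$. It satisfies $\sigma_w(0)=w$, is tangent there to the top Oseledets space, and has the following properties.

(P1) For all $j$ and $t\ge0$, we have $\|\Phi_{-t}\circ\sigma_w-w_{-t}\|_{C^j}\le C_je^{-\beta t}$.

(P2) If $\Delta=\sup_{t\ge0}e^{\beta t}|w'_{-t}-w_{-t}|\le1/C_0$, then $w'=\sigma_w(\theta)$ for some $|\theta|\le C_0\Delta$.

All the constants $C_j$ are uniform for $w$ in a set $\Lambda$ of positive measure.

This is the usual output of Perron's method, which we recall because the derivative bounds matter. Let $\mathcal Y_\beta$ be the space of continuous functions on $(-\infty,0]$ with finite norm $\sup e^{\beta|t|}|\xi(t)|$. Split the variational equation along $w_t$ into the top Oseledets space and the sum of the others. The tempered Oseledets estimates [25] bound its Green function by
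$$C(w)\,e^{\beta(t-\tau)+\beta|\tau|/2},\qquad t,\tau\le0,$$
with $C(w)$ measurable. The Green operator $\Gamma$ is therefore bounded from $\mathcal Y_{2\beta}$ to $\mathcal Y_\beta$.

The remainder $\mathcal N(\xi)=s(w_t+\xi)-s(w_t)-Ds(w_t)\xi$ is smooth from $\mathcal Y_\beta$ to $\mathcal Y_{2\beta}$ and vanishes to second order at zero. The deviations $w'_t-w_t$ that lie in $\mathcal Y_\beta$ are exactly the solutions of
$$\xi=D\Phi_t(w)\xi_0+\Gamma\mathcal N(\xi),$$
where $\xi_0$ is the top component of $\xi(0)$.

The implicit function theorem gives a unique small solution, smooth in $\xi_0$, with bounds depending only on $C(w)$. A measurable orthonormal frame and a rescaling of $\xi_0$ give $\sigma_w$, (P1) and (P2). Take for $\Lambda$ a sublevel set of $C(w)$. The discs lie in $W$ by Assumption 1.
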